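# Investing and Stopping with a Risk Premium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen and Rogers showed that a manager who trades a driftless asset, and is paid on the minimum, final value and maximum of the fund, is solving an optimal stopping problem for Brownian motion. We remove the assumption of zero drift. There is one risky asset, whose normalised returns generate the filtration and have a law equivalent to Wiener measure. Positions are unrestricted, and the payoff is any bounded Borel functional of the fund's path that is invariant under time change. We prove that the value is a limit of iterated stopping problems for *driftless* Brownian motion, uniformly over all payoffs with a given bound. For a constant Sharpe ratio a single explicit operator is iterated, and $n$ iterations leave an error $O(\sqrt{\log n/n})$. As the constant Sharpe ratio tends to zero, a singular backward equation gives both the first-order term of the value and the trading rule that all first-order optimal strategies must approach. We compute both in closed form for a manager paid on the high-water mark.

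## 1 Introduction.

What a fund manager earns in a year depends on the route the fund has taken. Clients arrive after gains and leave after losses, each pays a performance fee measured from a different level, and a large enough fall closes the fund. If these events are triggered by the level of the fund, the reward depends on the levels visited and on their order, but not on the speed at which they were visited. We call such a reward *rate-independent*. It need not be concave, monotone or continuous.

Dümbgen and Rogers [8] model the flows so that the reward is a function of the minimum, final value and maximum. They then assume that the assets have no drift. The fund is then a time-changed Brownian motion, the time change does not affect the reward, and the only decision left is when to stop. A risk premium breaks this argument. With Sharpe ratio $\lambda$ and position $\theta$, the time-changed fund has drift $\lambda/\theta$. The manager gains by going slowly, but has only one year to spend, so the choice of clock becomes the main difficulty.

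With a risk premium, rewards depending on the final value alone are handled by the martingale method and concavification; see Carpenter [6] and Reichlin [18]. The closed-form results on high-water marks of Goetzmann, Ingersoll and Ross [11], Panageas and Westerfield [16] and Guasoni and Obłój [12] use scale invariance and an infinite or long horizon. For control problems involving a running maximum there are viscosity characterisations and convergent schemes, for regular data and bounded controls [2, 4]. We know of no earlier extension of the equivalence in [8] to assets with drift.

We show that the equivalence survives if the stopping problem is iterated. Let $Sf$ be the value of optimally stopping a driftless Brownian motion with reward $f$, as a function of the history from which it starts, and put
$$K_\varepsilon f=\inf_{m\in\mathbb R}S\big(f+\varepsilon|f-m|\big).\tag{1}$$
For a constant Sharpe ratio $\lambda>0$ and every bounded Borel rate-independent reward $F$, the manager's value is
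$$V_\lambda=\lim_{n\to\infty}\big(K_{\lambda/\sqrt n}\big)^nF,$$
evaluated at the initial history. The $n$th term is itself the exact value for a random horizon close to one year. The idea is to embed a random walk in the market, whereas [8] embeds one in the fund. During each step of this walk the manager can run the fund through any stopped Brownian path, and can make the path agree with the outcome of the step.

Section 2 gives the exact equivalence, its extension to path-dependent Sharpe ratios, and the error bounds. Section 3 answers a question that the driftless model cannot, since in that model all clocks are equally good: how large a position should the manager hold? We show that a vanishingly small constant premium selects one rule. Section 4 concludes, and the longer proofs are in the Appendix.

## 2 From investing to repeated stopping.

### 2.1 The model.

Let $Y$ be the coordinate process on $C[0,\infty)$, let $Q$ be Wiener measure, and let $(\mathcal F_t)$ be the augmented filtration. The symbol $E$ denotes expectation under $Q$. The riskless rate is zero, and $Y$ is the cumulative return of the risky asset per unit of volatility.

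The true law $P$ has a strictly positive density $Z$ with respect to $Q$ on $\mathcal F_1$. The drift of $Y$ under $P$ is the Sharpe ratio, and it may depend on the whole past. When it is a constant $\lambda\ge0$, we let $P$ be the law of Brownian motion with drift $\lambda$. Its density up to time $t$ is $Z_t=\exp(\lambda Y_t-\lambda^2t/2)$.

A *strategy* is a previsible $\theta$ with $\int_0^\infty\theta_t^2dt<\infty$ a.s. Write $\Theta$ for the set of strategies and $\Theta_\sigma$ for those vanishing after a stopping time $\sigma$. The level of the fund and its clock are
$$w=w_0+\theta\cdot Y,\qquad \Lambda_t=\int_0^t\theta_s^2\,ds .$$

Let $\mathcal P$ be the space of continuous paths on the compact interval $[0,\infty]$ that start at $w_0$, with the uniform norm. Let $o$ be the constant path. A function $f$ on $\mathcal P$ is *rate-independent* if $f(x\circ r)=f(x)$ for every continuous nondecreasing map $r$ of $[0,\infty]$ onto itself. For a path $\gamma$ starting at zero, $x\oplus\gamma$ follows $x$ and then $x_\infty+\gamma$, with some fixed parametrisation of the two pieces.

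**Throughout, $F$ is bounded, Borel and rate-independent.** We write $\operatorname{osc}F=\sup F-\inf F$. The manager's value is
$$V=\sup_{\theta\in\Theta_1}E[Z\,F(w)],\tag{2}$$
written $V_\lambda$ for a constant Sharpe ratio. A liquidation rule is imposed by evaluating the reward on the path stopped at the liquidation level. In particular, the absorbing barriers used in [8] are covered.

Value functions of Borel problems need not be Borel. We therefore work in the class $\mathcal R$ of bounded rate-independent functions that are upper semianalytic, meaning that each set $\{f>a\}$ is analytic. These functions are universally measurable, and $\mathcal R$ is closed under sums, maxima and nonnegative multiples [3, Chapter 7]. For $f\in\mathcal R$ define
$$Sf(x)=\sup_\tau Ef(x\oplus B^\tau).$$
Here $B$ is a standard Brownian motion with augmented filtration $(\mathcal B_u)$, the supremum is over its finite stopping times, and $B^\tau$ is the stopped path.

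We need the following form of the driftless equivalence [8, Lemma 1].

**Lemma 1.** *Let $f\in\mathcal R$ and $x\in\mathcal P$.*

*(i) $\sup_{\theta\in\Theta}Ef(x\oplus\theta\cdot Y)=Sf(x)$.*

*(ii) If $\zeta\ge0$ is integrable and $\mathcal F_1$-measurable, then $E[\zeta f(x\oplus\theta\cdot Y)]$ has the same supremum over $\Theta_1$ as over $\Theta$.*

PROOF. See Appendix.

### 2.2 The exact equivalence.

The next lemma lets the manager prescribe how a market martingale moves along the fund's path. Call a Brownian functional $\alpha$ *elementary* if
$$\alpha=\sum_{j\ge0}a_j1_{(u_j,u_{j+1}]},$$
where $0=u_0<u_1<\cdots\to\infty$ and each $a_j$ is a nowhere vanishing Borel function of $B|_{[0,u_j]}$.

**Lemma 2.** *Let $\pi=\beta\cdot Y$ be a local martingale with $\langle\pi\rangle_\infty=\infty$, and let $\rho_0$ be a finite stopping time. Let $\tau$ be a finite Brownian stopping time and let $\alpha$ be elementary. There exist a finite stopping time $\rho\ge\rho_0$, a strategy $\theta$ vanishing off $(\rho_0,\rho]$, and a Brownian motion $B$ independent of $\mathcal F_{\rho_0}$, such that $\Lambda_\rho=\tau(B)$ and*
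$$(\theta\cdot Y)_t=B_{\Lambda_t},\qquad \pi_t-\pi_{\rho_0}=\int_0^{\Lambda_t}\alpha\,dB\qquad(\rho_0\le t\le\rho).$$

PROOF. See Appendix.

A *toss* is specified by a local martingale $\pi=\beta\cdot Y$ that first reaches $\{-1,1\}$ at an a.s. finite time $\sigma$. We set $\beta=1$ after $\sigma$. The outcome of the toss is the fair sign $\xi=\pi_\sigma$. Repeating the same construction on the subsequent increments of $Y$ gives times $\sigma_1<\sigma_2<\cdots$ and independent fair signs $\xi_1,\xi_2,\dots$.

For $f_+,f_-\in\mathcal R$ put
$$(f_+\star f_-)(x)=\inf_{m\in\mathbb R}S\big(\max\{f_+-m,\ f_-+m\}\big)(x).\tag{3}$$

**Theorem 1.** *The operation $\star$ maps $\mathcal R\times\mathcal R$ into $\mathcal R$. Fix a toss and $n\ge1$, and let $f_s\in\mathcal R$ be given for each word $s\in\{+,-\}^n$. For shorter words define $f_s=f_{s+}\star f_{s-}$. Then, for every $x\in\mathcal P$,*
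$$f_\varnothing(x)=\sup_{\theta\in\Theta_{\sigma_n}}Ef_{\xi_1\dots\xi_n}(x\oplus\theta\cdot Y)=\sup_{\theta\in\Theta}Ef_{\xi_1\dots\xi_n}(x\oplus\theta\cdot Y).\tag{4}$$

REMARKS. During one toss the manager chooses a stopping time, and also chooses which of the stopped paths are to coincide with a favourable outcome. The only constraint is that these paths have probability one half, and $m$ is its Lagrange multiplier. The proof builds nearly optimal strategies from nearly optimal stopping times. It uses no randomness other than $Y$.

PROOF. See Appendix.

Now suppose the Sharpe ratio is a constant $\lambda>0$. For $0<\varepsilon<1$, use the toss given by $\pi=(Z_t-1)/\varepsilon$. Then $Z_{\sigma_n}=\prod_{k\le n}(1+\varepsilon\xi_k)$. The operation $\star$ is positively homogeneous, and
$$\big((1+\varepsilon)f\big)\star\big((1-\varepsilon)f\big)=\inf_mS\big(f+|\varepsilon f-m|\big)=K_\varepsilon f .$$
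Theorem 1 therefore gives the exact formula
$$\sup_{\theta\in\Theta_{\sigma_n}}E^PF(x\oplus\theta\cdot Y)=K_\varepsilon^nF(x).\tag{5}$$

### 2.3 Returning to a fixed horizon.

**Theorem 2.** *(i) Let $Z$ be any density as in Section 2.1. For the toss $\pi=\sqrt n\,Y$, let $z_n(s)=E[Z\mid\xi_1\dots\xi_n=s]$. Start the recursion of Theorem 1 from $f_s=z_n(s)F$. Then*
$$|V-f_\varnothing(o)|\le\tfrac12\operatorname{osc}F\;E\big|Z-z_n(\xi_1\dots\xi_n)\big|,$$
*and the last expectation tends to zero as $n\to\infty$.*

*(ii) There is a universal constant $C$ such that, for a constant Sharpe ratio $\lambda>0$ and $n\ge\max(2,4\lambda^2)$,*
$$\Big|V_\lambda-\big(K_{\lambda/\sqrt n}\big)^nF(o)\Big|\le C(1+\lambda^2)\operatorname{osc}F\,\sqrt{\frac{\log n}{n}} .$$

REMARKS. Neither bound depends on the regularity of $F$ or on how much of the past it remembers. Both apply, for example, when the reward depends on the whole profile of levels at which clients entered.

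PROOF. (i) Write $Z^{(n)}=z_n(\xi_1\dots\xi_n)$. By Lemma 1(ii) and Theorem 1,
$$V=\sup_{\Theta}E[ZF(w)],\qquad f_\varnothing(o)=\sup_\Theta E[Z^{(n)}F(w)].$$
Both densities have mean one, and the inequality follows.

Conditional expectation contracts $L^1$. So it is enough to prove convergence with $Z$ replaced by $\chi(Y_{t_1},\dots,Y_{t_k})$, where $\chi$ is bounded and continuous and $t_i\le1$. The time $\sigma_{\lfloor nt\rfloor}$ has mean $\lfloor nt\rfloor/n$ and variance $O(1/n)$. Hence $Y_{\sigma_{\lfloor nt\rfloor}}$, which is a function of $\xi_1,\dots,\xi_n$, tends to $Y_t$ in probability. Thus $\chi(Y_{t_1},\dots,Y_{t_k})$ is approximated in $L^1$ by functions of $\xi_1,\dots,\xi_n$, and therefore also by its conditional expectations.

(ii) Comparing the laws of $Y$ in total variation gives
$$|V_\lambda-V_\mu|\le|\lambda-\mu|\operatorname{osc}F.\tag{6}$$
By Brownian scaling and rate-independence, the value for horizon $t$ is $V_{\lambda\sqrt t}$. Put $\varepsilon=\lambda/\sqrt n\le\frac12$. Truncating strategies at $t$ or at $\sigma_n$, and using (5), we get
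$$-P(\sigma_n<t)\operatorname{osc}F\le K_\varepsilon^nF(o)-V_{\lambda\sqrt t}\le P(\sigma_n>t)\operatorname{osc}F.\tag{7}$$

Under $P$ the durations of the tosses are i.i.d. The variable $n\sigma_1$ is the exit time of a Brownian motion with drift $\varepsilon/2$ from
$$\big(\varepsilon^{-1}\log(1-\varepsilon),\ \varepsilon^{-1}\log(1+\varepsilon)\big)\subset(-2,1).$$
So it has an exponential moment bounded uniformly in $\varepsilon$. Optional stopping of $\log Z$ gives
$$E^P\sigma_n=\varepsilon^{-2}\big[(1+\varepsilon)\log(1+\varepsilon)+(1-\varepsilon)\log(1-\varepsilon)\big]\in[1,1+\varepsilon^2].$$
By Bernstein's inequality there is a universal $b>0$ with
$$P(|\sigma_n-E^P\sigma_n|>\delta)\le2e^{-bn\delta^2}\qquad(0<\delta<1).$$

Take $\delta^2=\log n/(bn)$. If $\delta\ge1$, the assertion is trivial for large enough $C$. Otherwise apply (7) with $t=1-\delta$ and with $t=1+\varepsilon^2+\delta$. By (6) the error is at most $[\lambda(\delta+\varepsilon^2)+2/n]\operatorname{osc}F$. Since $\lambda\varepsilon^2\le\lambda^2/\sqrt n$, this has the required form. ∎

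### 2.4 Solving the stopping problems.

Let $S_h$ be the analogue of $S$ for the linearly interpolated symmetric simple random walk of step $h$. Define $K_{\varepsilon,h}$ by (1) with $S_h$ in place of $S$.

**Corollary 1.** *Suppose also that $|F(x)-F(x')|\le\psi(\|x-x'\|)$, where $\psi$ is nondecreasing and $\psi(0+)=0$. Then Theorem 2(ii) holds for $K_{\lambda/\sqrt n,h}$, with $2n\psi(2h)$ added to the bound.*

PROOF. We first use the embedding argument of [8, Lemma 2]. Embed the walk in $B$ at the successive times at which $B$ has moved by $h$. A stopping time of the walk gives one of $B$. Conversely, stopping at the first embedding time at or after $\tau$ is a randomised stopping rule for the walk, and randomising does not raise its value. In both cases the two stopped paths are within $2h$ of each other. So $|Sf-S_hf|\le2\psi(2h)$ whenever $f$ has modulus $2\psi$.

By (5), each $f=K_\varepsilon^kF$ has modulus $\psi$, so $f+\varepsilon|f-m|$ has modulus $2\psi$. The operator $K_{\varepsilon,h}$ is monotone and commutes with adding constants, so it does not increase uniform distances. The $n$ errors therefore add. ∎

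REMARKS. If $F$ is a function of the minimum, final value and maximum, so is every iterate. If in addition $F$ is constant on the paths that leave some bounded interval, each application of $S_h$ is the finite recursion of [8, Section 2.3]. The minimisation in (1) is convex and one-dimensional, and can be restricted to $m\in[\inf F,\sup F]$. The algorithm designed for zero drift can thus be reused without change.

## 3 The manager's choice of clock.

In this section the Sharpe ratio is a constant $\lambda\downarrow0$. We start from the driftless stopping problem.

Let $G_u=F(w_0+B^u)$ and let $N$ be its Snell envelope. This is a bounded optional strong supermartingale with $N\ge G$ and
$$N_\rho=\operatorname*{ess\,sup}_{\rho\le\tau<\infty}E[G_\tau\mid\mathcal B_\rho]$$
for finite stopping times $\rho$ [10]. By Lemma 1, $N_0=V_0$. Its Mertens decomposition [7, Appendix I] is
$$N=V_0+M-A,\qquad M=H\cdot B,$$
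where $A$ is previsible and nondecreasing, possibly not right-continuous, with $A_0=0$. Since $N$ is bounded, the energy inequality gives $EA_\infty^2<\infty$, and hence $E\int_0^\infty H^2du<\infty$. Set
$$\tau^*=\inf\{u:A_u>0\},\qquad g_u=H_u1_{\{u\le\tau^*\}}.$$
Thus $g$ is the sensitivity of the driftless value to the fund level, for as long as continuing costs nothing.

**Lemma 3.** *Let $g$ be previsible with $E\int_0^\infty g^2du<\infty$. There is a unique finite, continuous, adapted process $c\ge0$ such that*
$$c_u=E\Big[\int_u^\infty\frac{g_s^2}{2c_s}\,ds\ \Big|\ \mathcal B_u\Big]\qquad(u\ge0),\tag{8}$$
*with the convention $0/0=0$. Moreover $c_0>0$ unless $g=0$ a.e.*

PROOF. See Appendix.

Given a strategy, write $w=w_0+B_\Lambda$ by the Dubins–Schwarz theorem. Evaluate $g$ and $c$ on this $B$, and put $\hat g_t=g_{\Lambda_t}$ and $\hat c_t=c_{\Lambda_t}$. These are functions of the fund's history up to time $t$.

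**Theorem 3.** *As $\lambda\downarrow0$,*
$$V_\lambda=V_0+\lambda c_0+o(\lambda).\tag{9}$$
*If $\theta^\lambda\in\Theta_1$ are any strategies with expected reward $V_\lambda-o(\lambda)$, then*
$$E\int_0^1\Big|\hat g_t\,\theta^\lambda_t-\frac{\hat c_t}{\sqrt{1-t}}\Big|\,dt\longrightarrow0,\tag{10}$$
*where $\hat g$ and $\hat c$ are evaluated along the fund generated by $\theta^\lambda$.*

REMARKS. Where $\hat g\ne0$, the selected position is
$$\theta_t=\frac{\hat c_t}{\hat g_t\sqrt{1-t}}.\tag{11}$$
It does not involve $\lambda$, and it is determined by the driftless problem through (8).

For rewards depending on the minimum, final value and maximum, (8) formally reads $c\,c_{ww}=-g^2$, with reflecting conditions at the extremes. For fixed extremes, the driftless value is affine in $w$ on each continuation interval, so $g$ is constant there. The equation is then solved by rescalings of the Gaussian isoperimetric function
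$$I=\varphi\circ\Phi^{-1},\qquad I'=-\Phi^{-1},\qquad II''=-1,$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. A candidate found in this way can be checked against Lemma 3, as in the next example.

PROOF. See Appendix.

### 3.1 An explicit example.

Let $w_0=1$, and close the fund when it reaches zero. The manager has a power utility of the high-water mark $\bar w$ reached before closure:
$$F=1-\bar w^{-\gamma},\qquad\gamma>0.$$
Let $X$ be $1+B$ stopped at zero, with running maximum $\bar X$. The process $G$ is nondecreasing, so $N$ is the martingale closed by its final value. Until $X$ reaches zero, the gambler's ruin probabilities give
$$N=1-\bar X^{-\gamma}+\frac{\gamma}{1+\gamma}X\bar X^{-\gamma-1},\qquad g=\frac{\gamma}{1+\gamma}\bar X^{-\gamma-1}.$$
Afterwards $g=0$.

Let $z$ be the unique positive root of $z\Phi(z)=\gamma\varphi(z)$, put $q=\Phi(z)$, and define
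$$c(x,b)=\frac{\gamma}{(1+\gamma)q}\,b^{-\gamma}I(qx/b),\qquad0\le x\le b,\quad b\ge1.$$
This function is bounded, vanishes at $x=0$, and satisfies $c\,c_{xx}=-g^2$ for $x>0$. The choice of $z$ gives $c_b(b,b)=0$. By Itô's formula, $c(X,\bar X)+\int g^2/(2c)\,du$ is a local martingale until $X$ reaches zero. Localising, and using bounded and monotone convergence, we obtain (8). Theorem 3 now yields
$$V_\lambda=\frac{\gamma+\lambda z}{1+\gamma}+o(\lambda),$$
and the selected position is
$$\theta_t=\frac{\bar w_t\,I(qw_t/\bar w_t)}{q\sqrt{1-t}} .$$

For $\gamma=1$ we have $z\approx0.506$, so the coefficient of $\lambda$ is about $0.253$. In this case the best law of the reward under $Q$ is uniform on $(0,1)$. If that reward could be arranged as an increasing function of $Z_1$, as in the martingale method, the value would be $\Phi(\lambda/\sqrt2)$, with coefficient $1/(2\sqrt\pi)\approx0.282$. So static rearrangement overstates the value already at first order.

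## 4 Conclusions.

For bounded rate-independent rewards, investing in a one-asset Brownian market with a risk premium reduces to repeated stopping of a driftless Brownian motion. The reduction is exact for finitely many tosses, and it converges uniformly at a fixed horizon. A small constant premium also fixes the clock that the driftless model leaves free. We do not assert that the supremum in (2) is attained, or that the rate in Theorem 2(ii) is optimal.

Several ingredients have precedents. Lemmas 1 and 2 develop the time changes in the Appendix of [8]. Trading so as to track the conditional probability of a market event is the solution of the goal problem of Kulldorff [14] and Browne [5].

Theorem 3 is related to martingales of maximal variation. The function $I$ arises there in the work of Mertens and Zamir [15], and general terminal laws are treated by De Meyer [9] and by Backhoff-Veraguas, Beiglböck, Huesmann and Källblad [1]. Those problems prescribe only marginal laws. Here the law of the whole path is prescribed up to time change, which is what leads to (8). Jiang and Obłój [13] compute first-order sensitivities to adapted drift perturbations whose size is bounded in mean, and obtain $L^q$ norms. The manager's time budget holds on every path, and the coefficient is accordingly different.

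## 5 Appendix

We use the Dubins–Schwarz theorem and the time-change rule for stochastic integrals in the form given in [19, Chapter V].

PROOF OF LEMMA 1. (i) The strategies $1_{[0,\tau]}$ show that the supremum is at least $Sf(x)$.

Conversely, on an enlarged space write $\theta\cdot Y=B_\Lambda$. Here $B$ is a Brownian motion in a filtration for which $T=\Lambda_\infty$ is a finite stopping time. The conditional probability of $\{T\le u\}$ given $\mathcal B_\infty$ is $\mathcal B_u$-measurable, because later increments of $B$ are independent of the past. Hence the quantiles $\tau_r$, $0<r<1$, of the conditional law of $T$ given $\mathcal B_\infty$ are finite $(\mathcal B_u)$-stopping times. By rate-independence,
$$Ef(x\oplus\theta\cdot Y)=Ef(x\oplus B^T)=\int_0^1Ef(x\oplus B^{\tau_r})\,dr\le Sf(x).$$

(ii) Both suprema are Lipschitz in $\zeta\in L^1$, so we may assume that $\zeta$ is $\mathcal F_s$-measurable for some $s<1$. Choose a $C^1$ bijection $r:[0,1)\to[0,\infty)$ with $r'>0$ that is the identity on $[0,s]$. The formula $\tilde Y_{r(t)}=\int_0^t\sqrt{r'}\,dY$ defines a Brownian motion that agrees with $Y$ on $[0,s]$. Given $\theta\in\Theta$, the strategy $\sqrt{r'(t)}\,\theta_{r(t)}(\tilde Y)1_{\{t<1\}}$ belongs to $\Theta_1$. Its gains are a time change of $\theta(\tilde Y)\cdot\tilde Y$, so it has the same expected reward. ∎

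PROOF OF LEMMA 2. Hold nothing until $\rho_0$. Suppose $\theta$ has been defined up to a stopping time $\rho_j$ with $\Lambda_{\rho_j}=u_j$. The gains so far, parametrised by $\Lambda$, define $B$ on $[0,u_j]$, and hence determine $a_j$. Hold $\theta=\beta/a_j$ until the time $\rho_{j+1}$ at which $\Lambda$ reaches $u_{j+1}$. This time is finite because $\langle\pi\rangle_\infty=\infty$.

Put $C_u=\inf\{t:\Lambda_t>u\}$. The Dubins–Schwarz theorem, applied up to each $\rho_j$, shows that $B$ is a Brownian motion for $(\mathcal F_{C_u})$. In particular it is independent of $\mathcal F_{\rho_0}$. On $(\rho_j,\rho_{j+1}]$ we have $d\pi=a_j\theta\,dY$, which gives the stated identities.

Finally, $\tau(B)$ is an $(\mathcal F_{C_u})$-stopping time, so $\rho=C_{\tau(B)}$ is a finite $(\mathcal F_t)$-stopping time, and $\Lambda_\rho=\tau(B)$. Set $\theta=0$ after $\rho$. ∎

We shall use the following approximation. Every square-integrable previsible $\alpha$ is an $L^2(du\otimes dQ)$-limit of elementary processes. If $\int\alpha^2du\le1$ a.s., the approximations can be chosen to satisfy the same bound. Indeed, on each interval of a fine uniform grid, replace $\alpha$ by its average over the preceding interval (zero on the first). This does not increase $\int\alpha^2du$. Then multiply by a constant slightly below one, and replace zero values by sufficiently small positive constants.

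PROOF OF THEOREM 1.

*Step 1: one toss, upper bound.* For every $m$ we have $f_\xi-m\xi\le\max\{f_+-m,f_-+m\}$, and $E\xi=0$. By Lemma 1(i),
$$Ef_\xi(x\oplus\theta\cdot Y)\le(f_+\star f_-)(x)\qquad(\theta\in\Theta).$$

*Step 2: one toss, lower bound.* Let $\Gamma$ be the bounded set of points
$$(p,y)=\big(E\eta,\ Ef_\eta(x\oplus B^\tau)\big),$$
where $\tau$ is a finite Brownian stopping time and $\eta$ is a $\mathcal B_\tau$-measurable sign. Optimising $\eta$ pointwise shows that
$$\sup_\Gamma(y-mp)=S\big(\max\{f_+-m,f_-+m\}\big)(x).$$
The set $\Gamma$ has points with $p=1$ and with $p=-1$. Its least concave majorant is therefore finite on $[-1,1]$ and has a supporting line at zero. The value of the majorant at zero is then $(f_+\star f_-)(x)$. Up to an arbitrarily small error, this value is either the height of a point $(0,y)\in\Gamma$, or the height at zero of a chord joining two points of $\Gamma$ with $p_1<0<p_2$.

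Fix $\kappa\in(0,1)$. In the first case let $\rho_0=0$. In the second, hold nothing until the time $\rho_0$ at which $\pi$ reaches $\kappa p_1$ or $\kappa p_2$. The two exit probabilities are the weights of the chord. It is therefore enough to show that, starting from $\pi_{\rho_0}=\kappa p$, we can obtain nearly $y$, for any $(p,y)\in\Gamma$ and $\kappa$ close to one.

Let $(\tau,\eta)$ give the point $(p,y)$. By martingale representation,
$$\kappa E[\eta\mid\mathcal B_u]=\kappa p+\int_0^u\alpha\,dB .$$
This martingale stays in $[-\kappa,\kappa]$ and equals $\kappa\eta$ at time $\tau$. By Doob's inequality there is an elementary $\alpha'$ for which
$$\sup_u\Big|\int_0^u(\alpha'-\alpha)\,dB\Big|<1-\kappa\tag{12}$$
with probability at least $\kappa$. Apply Lemma 2 to $\alpha'$ and $\tau$, and stop trading at $\rho\wedge\sigma$.

On the event (12) we have $\rho<\sigma$, the gains are a time change of $B^\tau$, and $\eta\pi_\rho>2\kappa-1$. The sign $\eta$ is known at time $\rho$, and on $\{\rho<\sigma\}$
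$$Q(\xi\ne\eta\mid\mathcal F_\rho)=\tfrac12(1-\eta\pi_\rho).$$
So, conditionally on $\mathcal F_{\rho_0}$, the reward equals $f_\eta(x\oplus B^\tau)$ outside an event of probability at most $2(1-\kappa)$. The rewards are bounded, so letting $\kappa\uparrow1$ proves (4) for $n=1$.

*Step 3: measurability.* Give $\Theta$ the metric $E[1\wedge\|\theta-\theta'\|_{L^2(dt)}]$. It is a Polish space, each $\Theta_{\sigma_k}$ is closed, and the law of $(x\oplus\theta\cdot Y,\xi_1,\dots,\xi_n)$ depends continuously on $(x,\theta)$.

We use [3, Propositions 7.47, 7.48 and 7.50]. These state that integration against a Borel kernel preserves bounded upper semianalytic functions, that a supremum over a Polish parameter does so too, and that such a supremum has universally measurable $\delta$-optimal selections for each $\delta>0$. They apply to the objective in (4). In particular $f_+\star f_-$ is upper semianalytic. It is clearly bounded and rate-independent, so it belongs to $\mathcal R$.

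*Step 4: induction.* Assume (4) for $n-1$ tosses, and take $\theta\in\Theta$. Conditionally on $\mathcal F_{\sigma_1}$, the continuation of $\theta$ is a strategy for the Brownian motion $Y_{\sigma_1+\cdot}-Y_{\sigma_1}$. Hence its conditional expected reward is at most $f_{\xi_1}(X)$, where $X=x\oplus(\theta\cdot Y)^{\sigma_1}$. Step 1 bounds the expectation of this by $f_\varnothing(x)$.

Conversely, use Step 2 to choose $\theta\in\Theta_{\sigma_1}$ with $Ef_{\xi_1}(X)\ge f_\varnothing(x)-\delta$. By Step 3 and the induction hypothesis, select a $\delta$-optimal continuation in $\Theta_{\sigma_{n-1}}$ as a function of $(X,\xi_1)$. After a change on a null set for the law of this pair, the selection is Borel. Approximation by countably valued maps gives a version jointly measurable in the parameter and the previsible $\sigma$-field. Applying it to the increments after $\sigma_1$ produces a strategy in $\Theta_{\sigma_n}$ with expected reward at least $f_\varnothing(x)-2\delta$. ∎

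PROOF OF LEMMA 3. For $\delta\ge0$, call $c$ a *$\delta$-solution* if it satisfies (8) with $\delta$ added to the right side. Such a process tends to $\delta$ at infinity, and it satisfies its equation at stopping times.

Suppose $c$ and $c'$ are solutions for $(\delta,g)$ and $(\delta',g')$, where $\delta\le\delta'$ and $|g|\le|g'|$. With $\rho=\inf\{s\ge u:c_s\le c'_s\}$, which may be infinite,
$$c_u-c'_u=E\Big[c_\rho-c'_\rho+\int_u^\rho\Big(\frac{g^2}{2c}-\frac{g'^2}{2c'}\Big)ds\ \Big|\ \mathcal B_u\Big]\le0 .$$
This comparison proves uniqueness.

For existence, take $\delta>0$ and replace $g$ by $g^k=(|g|\wedge k)1_{[0,k]}$. The backward equation with terminal value $\delta$ at time $k$ and driver $(g^k)^2/(2(c\vee\delta))$ has a bounded Lipschitz driver, so it has a solution [17]. That solution is bounded and at least $\delta$, so it is a $\delta$-solution. Itô's formula for its square gives
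$$c_0^2\le\delta^2+E\int_0^\infty g^2du.\tag{13}$$

As $k\to\infty$ the solutions increase, and the integrands are dominated by $g^2/(2\delta)$. The limit is a $\delta$-solution for $g$ and satisfies (13). As $\delta\downarrow0$ these solutions decrease and their integrands increase. Monotone convergence gives (8), with a finite right side by (13). In each passage to the limit, the right side of the equation supplies a continuous version.

The last assertion follows from (8) at $u=0$. ∎

PROOF OF THEOREM 3. Since $E|Z_1-1-\lambda Y_1|=O(\lambda^2)$, we have, uniformly over $\Theta_1$,
$$E^PF(w)=E[(1+\lambda Y_1)F(w)]+O(\lambda^2).\tag{14}$$
Write $R_u=\int_0^ug^2/(2c)\,ds$, so that $c_u+R_u=E[R_\infty\mid\mathcal B_u]$.

*Step 1: lower bound.* The nonnegative supermartingale $c$ stays at zero once it gets there, and $g=0$ a.e. from then on. Put
$$e_u=\exp\Big(-\int_0^u\frac{g^2}{c^2}\,ds\Big),\qquad\alpha=\frac{g\sqrt e}{c}\,1_{\{c>0\}}.$$
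The process $e$ is continuous and $de=-\alpha^2du$, so $\int\alpha^2du\le1$. Also
$$c\,d(-\sqrt e)=\sqrt e\,dR=\tfrac12\alpha g\,du .$$
By optional projection and Fubini's theorem,
$$E\int c\,d(-\sqrt e)=E\int(R_\infty-R_u)\,d(-\sqrt{e_u})=c_0-E\int\sqrt e\,dR .$$
It follows that $E\int_0^\infty\alpha g\,du=c_0$.

Brownian stopping times are previsible, so there are bounded stopping times $\tau_k\uparrow\tau^*$ with $A_{\tau_k}=0$. Let $J=\int_0^{\tau_k}\alpha\,dB$, and let $\tau\ge\tau_k$ be a finite stopping time. Approximate $\alpha1_{[0,\tau_k]}$ by elementary $\alpha'$ with $\int\alpha'^2du\le1$, and apply Lemma 2 with $\pi=Y$ and $\rho_0=0$. Then
$$\rho=\int_0^\tau\alpha'^2du\le1,\qquad Y_\rho=\int_0^\tau\alpha'\,dB,\qquad F(w)=G_\tau .$$
As $F(w)$ is $\mathcal F_\rho$-measurable, passing to the limit in $\alpha'$ gives
$$\sup_{\Theta_1}E[(1+\lambda Y_1)F(w)]\ge E[(1+\lambda J)G_\tau].$$

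We can choose a sequence of such $\tau$ along which $E[G_\tau\mid\mathcal B_{\tau_k}]$ tends boundedly to $N_{\tau_k}=V_0+M_{\tau_k}$. The right side then tends to $V_0+\lambda E\int_0^{\tau_k}\alpha g\,du$. Letting $k\to\infty$ and using (14),
$$V_\lambda\ge V_0+\lambda c_0-O(\lambda^2).\tag{15}$$

*Step 2: an identity for every strategy.* Fix $\theta\in\Theta_1$. Its Dubins–Schwarz motion $B$ is Brownian in a filtration for which each $\Lambda_t$ is a stopping time. So $M$ and $c+R$ remain uniformly integrable martingales in that filtration. With
$$k(t)=ER_{\Lambda_t}=E\int_0^t\frac{\hat g^2\theta^2}{2\hat c}\,ds,$$
optional stopping gives $E\hat c_t=c_0-k(t)$. In particular $k$ is finite, so $\hat g\theta=0$ a.e. on $\{\hat c=0\}$. Integration by parts yields
$$\int_0^1\sqrt{1-t}\,dk(t)+\int_0^1\frac{c_0-k(t)}{2\sqrt{1-t}}\,dt=c_0 .$$
Completing the square, we obtain
$$c_0-E\int_0^1\hat g\theta\,dt=E\int_0^1\frac{\big(\hat c-\sqrt{1-t}\,\hat g\theta\big)^2}{2\hat c\sqrt{1-t}}\,dt=:\Delta(\theta)\ge0.\tag{16}$$

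Put $T=\Lambda_1$ and $D=A_T+N_T-G_T\ge0$. Then $F(w)=V_0+M_T-D$, and $M_{T\wedge\tau^*}=\int_0^1\hat g\theta\,dY$. By (16),
$$E[(1+\lambda Y_1)F(w)]=V_0-ED+\lambda\big(c_0-\Delta(\theta)\big)+\lambda E\big[Y_1(M_T-M_{T\wedge\tau^*}-D)\big].\tag{17}$$

*Step 3: upper bound and selection.* Take strategies $\theta^\lambda$ with expected reward $V_\lambda-o(\lambda)$; such strategies always exist. By (14) and (15),
$$ED=V_0-EF(w)=O(\lambda).$$
Moreover $0\le D\le A_\infty+\operatorname{osc}F$, and the law of the square-integrable variable $A_\infty$ does not depend on the strategy. Hence $ED^2\to0$.

Let $\tau^\delta=\inf\{u:A_u\ge\delta\}$. Then $\tau^\delta\downarrow\tau^*$ as $\delta\downarrow0$, and $T\le\tau^\delta$ on $\{D<\delta\}$. Consequently
$$E(M_T-M_{T\wedge\tau^*})^2\le E\int_{\tau^*}^{\tau^\delta}H^2du+E\Big[\int_0^\infty H^2du;\ D\ge\delta\Big].$$
Letting first $\lambda\downarrow0$ and then $\delta\downarrow0$ shows that the left side tends to zero.

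The last term of (17) is therefore $o(\lambda)$, and
$$V_\lambda=V_0-ED+\lambda\big(c_0-\Delta(\theta^\lambda)\big)+o(\lambda).$$
Together with (15), this proves (9) and shows that $\Delta(\theta^\lambda)\to0$. Finally, the Cauchy–Schwarz inequality and the bound $E\hat c_t\le c_0$ show that the expression in (10) is at most $2\sqrt{c_0\,\Delta(\theta^\lambda)}$. ∎
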